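# Monotone circuits cannot detect a hidden clique of size $n^{1/2-\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The planted clique conjecture asserts that no efficient algorithm can tell the random graph $G(n,1/2)$ from the same graph with a hidden clique of size $k\le n^{1/2-\epsilon}$. We prove this for monotone circuits of arbitrary depth. For every fixed $\epsilon>0$, such circuits need size $n^{\Omega(\log n)}$ to detect or to find the clique. Both the exponent $1/2$ and the order of the exponent $\log n$ are best possible. More generally, for all $k\le\sqrt n/(\log n)^{130}$, detection requires monotone circuits of size $\exp(\Omega(\log^2(n/k^2)))$. The proof is based on a sunflower-type bound in which the edges of a random graph are added in many short steps, each of which forgets the previous ones.

## 1 Introduction

Let $G$ be the random graph $G(n,1/2)$, let $Q$ be an independent random set of $k$ vertices, and let $K_Q$ be the complete graph on $Q$. The *hidden clique problem*, due to Jerrum [13] and Kučera [14], is to distinguish $G\cup K_Q$ from $G$, or to find $Q$. Alon, Krivelevich and Sudakov [2] found $Q$ in polynomial time for $k\ge c\sqrt n$ and any fixed $c>0$, and asked whether smaller cliques can be found. The running times have since been improved [8, 15], but the order $\sqrt n$ has not. It is now widely conjectured that the problem is intractable for $k\le n^{1/2-\epsilon}$. Lower bounds are known for the Metropolis process [13], bounded depth circuits [19], statistical query algorithms (in a bipartite version) [9] and the sum-of-squares hierarchy [4].

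The classical model in which the clique problem is provably hard is that of *monotone circuits*. These have one input for each pair of vertices, and AND and OR gates of fan-in two. Their size is the number of gates. The bounds of Razborov [18] and of Alon and Boppana [1], and their improvements [6, 7], do not apply to the hidden clique problem. Their positive inputs are cliques with no other edges, and their negative inputs are much denser.

Rossman [20] proved a lower bound for monotone circuits that find cliques of constant size in random graphs of two different densities at once. In [21] he obtained lower bounds under a single product distribution, for monotone circuits of logarithmic depth. One source of difficulty is that monotone circuits can simulate general ones on graphs with a prescribed number of edges [5]. For $k=o(\sqrt n)$, the numbers of edges of $G$ and of $G\cup K_Q$ have almost the same distribution.

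Here we prove the conjecture for monotone circuits, with no restriction on the depth. Define the *advantage* of a circuit $C$ to be
$$\Pr[C(G\cup K_Q)=1]-\Pr[C(G)=1].$$
All logarithms are natural.

**Theorem 1.1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Let $1\le k\le\sqrt n/(\log n)^{130}$ and put $L=n/k^2$. Then every monotone circuit of size at most $\exp(c\log^2L)$ has advantage at most $L^{-1/52}$.*

The bound is superpolynomial whenever $k\le\sqrt n\,e^{-\omega(\sqrt{\log n})}$. In the usual range of the conjecture it extends to the search problem and to circuits with a few negations.

**Corollary 1.2** *For every $\epsilon>0$ there is a $c>0$ such that the following holds for all large $n$ and all $k\le n^{1/2-\epsilon}$.*

*(i) Every circuit with at most $n^{c\log n}$ AND and OR gates and at most $c\log n$ NOT gates has advantage at most $n^{-c}$ in absolute value.*

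*(ii) Every monotone circuit with $n$ outputs and size at most $n^{c\log n}$ returns the characteristic vector of $Q$, on input $G\cup K_Q$, with probability at most $n^{-c}$.*

The corollary is tight in two respects. If $k/\sqrt n\to\infty$, then counting edges is a monotone test of polynomial size with advantage $1-o(1)$. If $k\ge3\log_2n$, then exhaustive search is a monotone test of size $n^{O(\log n)}$ with advantage $1-o(1)$.

We show that, as far as a small monotone circuit is concerned, adding $K_Q$ achieves no more than adding $o(n)$ suitably chosen random edges. The outer argument is Razborov's approximation method, in a form close to that of Haken [11]. The usual sunflower lemmas are not sufficient for it. They would apply for each fixed $G$, whereas a circuit that knew $G$ could examine the added edges alone, and there a clique is conspicuous.

We therefore add the random edges in several steps, and the rule that discards exceptional steps is allowed to see only the current graph and the next step. A small clique can then be assembled one matching at a time, and the part already assembled is lost in the random graph.

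## 2 The main result

We identify graphs with their edge sets and let $\mu$ denote the distribution of $G(n,1/2)$. A *$p$-random* subset contains each element independently with probability $p$. Throughout, $n$ is sufficiently large, and we make no attempt to optimize the constants. Put
$$M=L^{1/26},\quad s=\Big\lfloor\frac{\log M}{16}\Big\rfloor,\quad r=2s,\quad \sigma=\frac1{M^3\sqrt n},\quad R=\frac{M^8}{\sigma},$$
and let $\theta=1+1/M$ and $\eta=\exp(-2\log^2n)$. Then
$$\log^{10}n\le M\le n^{1/26},\qquad 2^r\le M^{1/10},\qquad R\le n^{12/13},\qquad \frac{2Rk}{n}\le\frac1M. \tag{1}$$
Fix a monotone circuit $C$ of size at most $M^s$. We prove that its advantage is at most $M^{-1/2}$, which gives Theorem 1.1.

For two measures $\pi,\pi'$ on a finite set, define the *excess*
$$\mathrm{ex}(\pi,\pi')=\sum_x\max\{\pi(x)-\pi'(x),0\}.$$
It satisfies the triangle inequality, is subadditive, and does not increase when the same random map is applied to both measures. If a marginal of $\pi$ has excess $\delta$ over $\pi'$, then we can remove mass $\delta$ from $\pi$ so that this marginal becomes at most $\pi'$ everywhere.

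### 2.1 The basic construction

A *walk* consists of $2r$ steps $\omega_1,\dots,\omega_{2r}$, each of which adds a graph $H(\omega_t)$.

* For $t\le r$, the step $\omega_t$ is a set of vertices and of ordered pairs of distinct vertices. The graph $H(\omega_t)$ consists of the edges $vu$ for which $v\in\omega_t$ and $(v,u)\in\omega_t$. The vertices in $\omega_t$ are called *centers*. A *random step* is a $\sigma$-random set of vertices and ordered pairs.
* For $t>r$, the step $\omega_t$ is a set of edges and $H(\omega_t)=\omega_t$. A *random step* is a $\sigma^2$-random set of edges.

A walk from $G$ visits the graphs $z_0=G$ and $z_t=z_{t-1}\cup H(\omega_t)$. It *carries* a set $S$ of at most $r$ vertices if $K_S\subset z_{2r}$ and there is an injection $\iota:S\to[r]$ such that every $v\in S$ is a center of $\omega_{\iota(v)}$. A walk that carries $S$ carries all its subsets.

We next discard a few exceptional steps. A *task* is a triple $\kappa=(g,T,\iota)$, where $g$ is a gate, input or constant of $C$, $T$ is a set of at most $r$ vertices, and $\iota:T\to[r]$ is an injection. There are at most $\exp(\log^2n)$ tasks. Put
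$$Z^\kappa_{2r}=\{z: g(z)=0,\ K_T\subset z\}.$$
For $t=2r,\dots,1$ and for every graph $z$, we define the set of steps that are *legal at $z$ at time $t$*. Initially all steps are legal. Let $W^\kappa_t(z)$ be the set of currently legal steps $\omega$ such that $z\cup H(\omega)\in Z^\kappa_t$ and, if $t=\iota(v)$ for some $v\in T$, such that $v$ is a center of $\omega$. As long as some $W^\kappa_t(z)$ is nonempty and has probability less than $\eta$ under a random step, declare all its members illegal. When this has been done for all $z$, put
$$Z^\kappa_{t-1}=\{z: W^\kappa_t(z)\ne\emptyset\}.$$

Each task is used at most once for given $z$ and $t$. Hence a random step is illegal with probability at most $\exp(-\log^2n)$. Moreover,
$$z\in Z^\kappa_{t-1}\quad\Longrightarrow\quad \Pr[\omega_t\in W^\kappa_t(z)]\ge\eta. \tag{2}$$

A walk is *legal* if each $\omega_t$ is legal at $z_{t-1}$ at time $t$. A set $S$ of at most $r$ vertices is a *certificate* for $g$ at $G$ if every legal walk from $G$ that carries $S$ has $g(z_{2r})=1$. A superset of a certificate is again a certificate, provided it has at most $r$ vertices. If $T$ is not a certificate for $g$ at $G$, then $G\in Z_0^{(g,T,\iota)}$ for some $\iota$.

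The main step is the following bound on the number of certificates that are minimal under inclusion.

**Proposition 2.1** *For every gate $g$ and every $1\le\ell\le r$, the probability that $g$ has more than $(2R)^\ell$ minimal certificates of size $\ell$ at $G$ is at most $\exp(-\log^2n)$.*

We also need the fact that random steps hardly change the distribution of $G$. A *noise* is a random graph of one of the following kinds.

(a) A $p$-random set of edges, with $p\le\sigma^2$.

(b) A *$p$-star*, that is, a $p$-random subset of the edges at a fixed vertex, with $p\le\sigma$.

(c) A union of independent $\sigma$-stars whose centers form a $\sigma$-random subset of a fixed set $V$ of vertices.

**Lemma 2.2** *If $N$ is the union of $\lambda\le M/2$ independent noises, independent of $G$, then $\mathrm{ex}(\mathrm{law}(G\cup N),\theta^\lambda\mu)\le2\lambda e^{-M}$.*

We postpone both proofs and first deduce the theorem.

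**Proof of Theorem 1.1.** A fixed set of $\ell$ vertices lies in $Q$ with probability at most $(k/n)^\ell$. By Proposition 2.1 and (1), a given gate has a minimal certificate of size $\ell\ge1$ inside $Q$ with probability at most $M^{-\ell}+\exp(-\log^2n)$. The following two statements therefore hold with probability at least $1-5/M$.

* No AND gate has a minimal certificate $S\subset Q$ with $s<|S|\le2s$.
* The output has no nonempty minimal certificate inside $Q$.

Assume that they hold. We claim that every $g$ with $g(G\cup K_Q)=1$ has a certificate $S\subset Q$ with $|S|\le s$.

For the constant $1$ and for an input that is an edge of $G$, take $S=\emptyset$. For an input that is an edge of $K_Q$, take its two ends. An OR gate inherits a certificate from one of its inputs. For an AND gate, the union of the certificates of its inputs is a certificate of size at most $2s$. This union contains a minimal certificate, whose size is at most $s$ by the first statement. The claim follows.

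By the second statement, if $C(G\cup K_Q)=1$ then $\emptyset$ is a certificate for the output. In that case every legal walk from $G$ ends in a graph accepted by $C$. Let $y$ be the end of a walk from $G$ with independent random steps. Then
$$\Pr[C(G\cup K_Q)=1]\le\Pr[C(y)=1]+\frac5M+2r\exp(-\log^2n).$$
The graph $y$ is the union of $G$ and $2r$ independent noises. By Lemma 2.2,
$$\Pr[C(y)=1]\le\Pr[C(G)=1]+(\theta^{2r}-1)+4re^{-M}.$$
The advantage is thus $O(r/M)$, which is less than $M^{-1/2}$. $\Box$

**Proof of Corollary 1.2.** Here $L\ge n^{2\epsilon}$. Note that the advantage of a monotone circuit is the probability that its values on $G$ and on $G\cup K_Q$ differ.

For (i) we argue as in [21]. List the $t$ NOT gates in topological order, followed by the output. If the output differs on the two graphs, consider the first item of the list that differs. Replace the earlier NOT gates by their common values. The input of that NOT gate, or the output if it is the item in question, is then computed by a monotone circuit that separates the two graphs. Fewer than $2^{t+1}$ monotone circuits arise in this way, so the advantage is at most $2^{t+1}L^{-1/52}$ in absolute value.

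For (ii), let $C$ be the OR of the outputs. Suppose that the circuit returns $Q$. Then either $C(G)=0$ and $C(G\cup K_Q)=1$, or the circuit marks some vertex on input $G$. In the latter case the first such vertex lies in $Q$, by monotonicity, and this has probability at most $k/n$. $\Box$

### 2.2 The number of minimal certificates

In this subsection we prove Proposition 2.1. If it fails, we find a spread family of minimal certificates with a common kernel, in the sense of [3]. We then construct a legal walk that carries one of them and ends in a graph rejected by $g$.

We use the following lemma, proved in Subsection 2.4.

**Lemma 2.3** *Let $X$ be a $p$-random subset of a finite set $\Gamma$, and let $0\le j\le M$. Let $w$ be a measure on the $j$-subsets of $\Gamma$ such that*
$$w(\{J:J\supset I\})\le(p/M^6)^{|I|}\quad\text{for all }I\subset\Gamma,$$
*including $I=\emptyset$. Put $\beta=\sum_Jw(J)\,\mathrm{law}(X\cup J)$.*

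*(i) $\mathrm{ex}(\beta,\theta\,\mathrm{law}(X))\le e^{-M}$.*

*(ii) If $w$ has total mass $1$ and $\Pr[X\in W]\ge\eta$, then $\beta(W)\ge\eta/4$.*

**The kernel and the petals.** Suppose that the proposition fails for $g$ and $\ell$. Consider a graph $G$ whose family $\mathcal S$ of minimal certificates of size $\ell$ has more than $(2R)^\ell$ members. Choose a maximal set $T$ that is contained in at least $(2R)^{-|T|}|\mathcal S|$ of them.

Then $T$ lies in more than one member of $\mathcal S$. It is thus a proper subset of a minimal certificate, and so is not a certificate. Call the sets $S\setminus T$, for $T\subset S\in\mathcal S$, the *petals*. By maximality, a uniformly random petal contains a given set $I$ with probability at most $(2R)^{-|I|}$.

By the pigeonhole principle, there are a single task $\kappa=(g,T,\iota)$ and a set $\mathcal A\subset Z_0^\kappa$ with $\mu(\mathcal A)\ge\eta$ such that $T$ is the set chosen for every $G\in\mathcal A$. We fix this task and omit it from the notation.

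Put $d=\ell-|T|\ge1$ and $m=\lceil\log^5n\rceil$, and let $P=[m]\times[d]$ be the set of *positions*. Note that $|P|+1\le\log^6n$.

For $G\in\mathcal A$, choose $m$ independent uniformly random petals, conditioned on being pairwise disjoint. The condition has probability at least $1-m^2d/(2R)\ge1/2$. Let $\phi(b,i)$ be the $i$-th smallest vertex of the $b$-th petal. For $G\notin\mathcal A$, let $\phi$ be a uniformly random injection of $P$ into $[n]\setminus T$. In both cases $\phi$ is injective, and
$$\Pr[\phi|_U=a\mid G]\le R^{-|U|}\quad\text{for all }U\subset P\text{ and all }a. \tag{3}$$
We stress that $G$ is still distributed according to $\mu$.

**The forced walk.** Choose distinct times $\tau_1,\dots,\tau_d\in[r]\setminus\iota(T)$, which is possible as $\ell\le r$. Given fixed sets $[m]=B_0\supset B_1\supset B_2\supset\cdots$ of indices of *active* petals, define $J_t$ as follows.

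* If $t=\iota(v)$ with $v\in T$, then $J_t=\{(v,\phi(b,i)): b\in B_t,\ i\in[d]\}$.
* If $t=\tau_i$, then $J_t=\{\phi(b,i):b\in B_t\}$.
* If $t>r$, then $J_t$ consists of the edges $\phi(b,i)\phi(b,j)$ with $b\in B_t$, $i\ne j$ and $i+j\equiv t\pmod r$. This is a matching, since $d\le r$.
* Otherwise $J_t=\emptyset$.

The $t$-th step of the *forced walk* from $G$ is $\omega_t=\omega_t^0\cup J_t$, with the center $v$ added as well if $t=\iota(v)$. Here the $\omega^0_t$ are random steps, independent of each other and of $(G,\phi)$.

The next lemma, proved in Subsection 2.3, says that the current graph says little about the location of the petals.

**Lemma 2.5** *For every $0\le t\le2r$ and every choice of $B_1,\dots,B_t$, one can remove mass at most $e^{-M/2}$ from the law of $(z_t,\phi)$ so that the remaining measure $\pi$ satisfies*
$$\pi(z_t=\zeta,\ \phi|_U=a)\le2\,(2^r/R)^{|U|}\mu(\zeta) \tag{4}$$
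*for all $U\subset P$ and all $\zeta$ and $a$.*

Call the forced walk *alive at time $t$* if $G\in\mathcal A$ and $\omega_u\in W_u(z_{u-1})$ for all $u\le t$. In this case $z_t\in Z_t$. Let $\alpha_t$ be the probability that it is alive at time $t$, so that $\alpha_0\ge\eta$.

**Claim.** *Suppose that $B_1,\dots,B_{t-1}$ are given and that $\alpha=\alpha_{t-1}\ge2e^{-M/2}$. Put $\xi=\log(16/\alpha)/\log M$. Then there is a set $B_t\subset B_{t-1}$ with $|B_{t-1}\setminus B_t|\le\xi$ for which*
$$\alpha_t\ge\frac{\alpha\eta}{32}\,(|P|+1)^{-\xi}.$$

**Proof.** Restrict the law of $(z_{t-1},\phi)$ to walks that are alive at time $t-1$. By Lemma 2.5, the resulting measure dominates a measure $\pi$ of mass at least $\alpha/2$ that satisfies (4). Write $\pi(\zeta)$ for the mass that $\pi$ gives to the graph $\zeta$. The graphs with $\pi(\zeta)\ge\alpha\mu(\zeta)/4$ carry mass at least $\alpha/4$.

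For each such $\zeta$ we split the measure $\pi(\zeta,\cdot)$ into parts, as in the density restoring partition of [10]. Put $R_1=R/(2^rM)$, and let $\pi'$ be what is left of $\pi(\zeta,\cdot)$. As long as its mass $|\pi'|$ is at least $\pi(\zeta)/2$, choose a maximal $U\subset P$ such that
$$\pi'(\phi|_U=a)\ge R_1^{-|U|}|\pi'|$$
for some $a$. Split off the restriction of $\pi'$ to $\{\phi|_U=a\}$ as a part of *type* $U$.

Comparison with (4) gives $M^{|U|}\le16/\alpha$, that is, $|U|\le\xi$. By maximality, once a part of type $U$ is normalized,
$$\Pr[\phi|_{U'}=a']\le R_1^{-|U'|}\quad\text{for all }U'\subset P\setminus U\text{ and all }a'. \tag{5}$$

The parts have total mass at least $\alpha/8$. Hence the parts of some one type $U$ have mass at least $(\alpha/8)(|P|+1)^{-\xi}$. Let $B_t$ be obtained from $B_{t-1}$ by deleting the indices of the petals that have a position in $U$.

Consider a normalized part of this type, with graph $\zeta$. Distinct elements of $J_t$ involve disjoint sets of positions, all outside $U$. Each element involves one position if $t\le r$ and two positions if $t>r$. By (5), a given set $I$ lies in $J_t$ with probability at most $(|P|/R_1)^{|I|}$ in the first case, and at most $(|P|/R_1)^{2|I|}$ in the second. Since $|P|/R_1\le\sigma/M^6$, the law of $J_t$ satisfies the assumption of Lemma 2.3, with $X=\omega_t^0$.

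As $\zeta\in Z_{t-1}$, it follows from (2) and Lemma 2.3(ii) that $\omega^0_t\cup J_t\in W_t(\zeta)$ with probability at least $\eta/4$. If $t=\iota(v)$, then every member of $W_t(\zeta)$ already contains $v$, so adding $v$ does not affect this event. Summing over the parts proves the claim. $\Box$

Apply the claim for $t=1,\dots,2r$, and put $x_t=\log(16/\alpha_t)$. Then $x_0\le3\log^2n$ and
$$x_t\le\Big(1+\frac{\log(|P|+1)}{\log M}\Big)x_{t-1}+3\log^2n .$$
Since $2r\le\frac14\log M$, we get by induction
$$x_t\le3(2r+1)(|P|+1)^{1/4}\log^2n\le\log^{9/2}n.$$
In particular the assumption of the claim holds at every step. The total number of deleted petals is at most $2r\log^{9/2}n/\log M<m$.

It follows that $B_{2r}$ contains some index $b$, and that some forced walk is alive at time $2r$. This walk is legal and ends in $Z_{2r}$, so $g(z_{2r})=0$ and $K_T\subset z_{2r}$. Let $S$ be the union of $T$ and the $b$-th petal. The vertices of $S$ are centers at the distinct times $\iota(v)$ and $\tau_i$. The edges between $T$ and the petal were added at the times $\iota(v)$, and the edges inside the petal were added in the last $r$ steps.

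Thus the walk carries $S$, although $S$ is a certificate for $g$ at $G$. This contradiction completes the proof of Proposition 2.1. $\Box$

### 2.3 Hiding the petals

**Proof of Lemma 2.5.** Extend $\phi$ by the identity on $T$. Let $F$ be the graph on $T\cup P$ whose edges are the pairs that were joined, under $\phi$, by the sets $J_1,\dots,J_t$. It does not depend on $\phi$, it has no edge inside $T$, and every position has degree at most $r$ in it. Put $h=\max\{|F|,1\}\le\log^7n$.

Call a vertex $v\in T$ a *forced center* if $\iota(v)\le t$. Likewise, call $\phi(b,i)$ a forced center if $\tau_i\le t$ and $b\in B_{\tau_i}$. In its step, a forced center receives a $\sigma$-star from the ordered pairs of the random step. We refer to it as *the star* of $v$, or of the position $(b,i)$. Since the sets $B_u$ decrease, the following hold.

* If an edge of $F$ has an end $v\in T$, then $v$ has a star.
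* If an edge of $F$ joins two positions, then both have stars, and $t\ge r+1$.

Write each of these stars as a union of $h$ independent $p$-stars, where $p=1-(1-\sigma)^{1/h}\ge\sigma/h$. If $t\ge r+1$, write $\omega^0_{r+1}$ in the same way as a union of $h$ independent $p'$-random sets of edges, where $p'\ge\sigma^2/h$. Call all of these *pieces*. In each decomposition, assign distinct pieces to the distinct edges of $F$.

We remove the edges of $F$ one at a time, using a piece to conceal each. A *state* is a triple $(F',\mathcal N,U)$, where $F'\subset F$, $U\subset P$, and $\mathcal N$ is a set of pieces assigned to edges of $F\setminus F'$. We require that $\mathcal N$ contain no piece of the star of a position outside $U$.

Let $z(F',\mathcal N)$ be the union that defines $z_t$, with $\phi(F)$ replaced by $\phi(F')$ and with the pieces in $\mathcal N$ left out. Let $e(F',U)$ be the number of edges of $F'$ inside $T\cup U$, and put
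$$\lambda=|P|+3r,\qquad c(F',U)=\theta^{\lambda+1+2|F'|}\,2^{e(F',U)}R^{-|U|},\qquad \delta=Mn^{|P|}e^{-M}.$$
As $\lambda+1+2h\le M/2$, we have $c(F',U)\le2(2^r/R)^{|U|}\le2$. Let $\mu_U$ be the measure that gives mass $\mu(\zeta)$ to each pair $(\zeta,a)$ with $a:U\to[n]$. We prove by induction on $|F'|$ that every state satisfies
$$\mathrm{ex}\big(\mathrm{law}(z(F',\mathcal N),\phi|_U),\ c(F',U)\,\mu_U\big)\le4^{|F'|}\delta. \tag{6}$$

*The case $F'=\emptyset$.* Let $X$ be the set of pairs $(u,v)$ such that $u\le\min\{t,r\}$ and $v$ is a center of $\omega_u^0$. It is a $\sigma$-random set. Let $J$ be the set of pairs $(\tau_i,\phi(b,i))$ over the positions $(b,i)\notin U$ that have a star. Fix $G$ and $a$, and put
$$w(J_0)=R^{|U|}\Pr[\phi|_U=a,\ J=J_0\mid G].$$
By (3), the sets containing a given $I$ have total weight at most $(|P|/R)^{|I|}\le(\sigma/M^6)^{|I|}$. Thus Lemma 2.3(i) applies.

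No piece of the stars at $J$ has been left out, so they have the same distribution as the stars at the centers in $X$. Consequently, given $G$ and $a$, the graph $z(\emptyset,\mathcal N)$ is obtained from $X\cup J$ by a random map that does not otherwise depend on $\phi$.

If $X\cup J$ is replaced by $X$, this map produces the union of $G$ and at most $\lambda$ independent noises. Indeed, there is one noise for each step, and one for what remains of each star belonging to $T\cup U$. In the noises of kind (c), the set $V$ excludes the centers of these stars that are forced in that step.

Now average over $G$ and apply Lemma 2.2. For each $a$ we obtain the bound $\theta^{\lambda+1}R^{-|U|}\mu$, up to an excess of at most $(1+4\lambda)e^{-M}\le Me^{-M}$. Summing over $a$ gives (6).

*The induction step.* Let $f\in F'$ and $F''=F'\setminus\{f\}$.

Suppose first that $f\subset T\cup U$. Then $\phi(f)$ is determined by $\phi|_U$. Adding a fixed edge maps $\mu$ to a measure that is at most $2\mu$, and $c(F',U)\ge2c(F'',U)$. Hence (6) follows from the state $(F'',\mathcal N,U)$.

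Otherwise, let $U^+$ be the union of $U$ and the positions in $f$. If $f$ has an end in $T\cup U$, let $N$ be the piece assigned to $f$ in the star of that end. If it does not, let $N$ be the piece assigned to $f$ in $\omega^0_{r+1}$. Put $z'=z(F'',\mathcal N\cup\{N\})$. Then
$$z(F',\mathcal N)=z'\cup N\cup\{\phi(f)\}.$$
Given $\phi|_U$, the piece $N$ is a noise independent of $(z',\phi)$. It is a random subset of a set of edges that contains $\phi(f)$.

Both $(F'',\mathcal N\cup\{N\},U)$ and $(F'',\mathcal N\cup\{N\},U^+)$ are states. By induction, we can remove mass at most $2\cdot4^{|F''|}\delta$ from the law of $(z',\phi)$ so that the remaining measure $\pi$ has marginals at most $c(F'',U)\mu_U$ and $c(F'',U^+)\mu_{U^+}$. For fixed $\zeta$ and $a$, define a measure on single edges by
$$w(\{e\})=\frac{\pi(z'=\zeta,\ \phi|_U=a,\ \phi(f)=e)}{c(F'',U)\,\mu(\zeta)}.$$

Its total mass is at most $1$. Each position has degree at most $r$ in $F$, so
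$$c(F'',U^+)/c(F'',U)\le(2^r/R)^{|U^+\setminus U|}.$$
If $N$ is a star, the atoms of $w$ are therefore at most $2^r/R\le p/M^6$. In the other case they are at most $2(2^r/R)^2\le p'/M^6$.

By Lemma 2.3(i) with $j=1$, we may replace $N\cup\{\phi(f)\}$ by $N$ at the cost of a factor $\theta$. This leaves $c(F'',U)$ times the law of $G\cup N$, which by Lemma 2.2 we may replace by $\mu$ at the cost of another factor $\theta$. The excess incurred, summed over $a$, is at most $2n^{|P|}(1+2\theta)e^{-M}\le\delta$. Finally, $\theta^2c(F'',U)=c(F',U)$ and $2\cdot4^{|F''|}\delta+\delta\le4^{|F'|}\delta$. This proves (6).

Apply (6) to the states $(F,\emptyset,U)$, for all $U\subset P$ in turn. To enforce (4) we remove total mass at most $2^{|P|}4^h\delta$. This is less than $e^{-M/2}$, because $h$ and $|P|\log n$ are at most $\log^7n\le M^{7/10}$. $\Box$

### 2.4 The two estimates

**Proof of Lemma 2.3.** As in the planting proof of the spread lemma [17], we start from the identity $\beta(A)=D(A)\Pr[X=A]$, where
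$$D(A)=p^{-j}\sum_{J\subset A}w(J).$$
For every $Y\subset\Gamma$,
$$\sum_Jw(J)p^{-|J\cap Y|}\le\sum_{I\subset Y}p^{-|I|}w(\{J:J\supset I\})\le(1+M^{-6})^{|Y|}. \tag{7}$$

Put $q=\lceil2M^2\rceil$. Expand $E[D(X)^{q+1}]$ as a sum over $J_0,\dots,J_q$, and apply (7) to each $J_i$ with $Y=J_0\cup\dots\cup J_{i-1}$. This gives
$$E[D(X)^{q+1}]\le\exp(q^2j/M^6)\le e.$$
The excess in (i) is at most $E[D(X)1_{D(X)>\theta}]\le e\,\theta^{-q}\le e^{-M}$.

For (ii) we use Janson's inequality ([12], Theorem 2.14). It states that if $D=\sum_Jc_J1_{J\subset X}$ with $c_J\ge0$, then
$$\Pr[D\le ED/2]\le\exp\Big(-\frac{(ED)^2}{8\Delta}\Big),\qquad \Delta=\sum_{J\cap J'\ne\emptyset}c_Jc_{J'}p^{|J\cup J'|}.$$
The sum is over ordered pairs, including those with $J=J'$. The weighted form follows from the usual one by repeating sets and scaling.

We may assume that $j\ge1$. Here $ED=1$. The computation in (7), with the term $I=\emptyset$ omitted, gives $\Delta\le(1+M^{-6})^j-1\le2M^{-5}$. Thus $\Pr[D\le1/2]\le e^{-M}\le\eta/2$, and
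$$\beta(W)=E[D(X)1_{X\in W}]\ge\tfrac12(\eta-\eta/2)=\eta/4.\qquad\Box$$

**Proof of Lemma 2.2.** Since $\theta^{M/2}<2$, it suffices to prove that $\mathrm{ex}(\mathrm{law}(G\cup N),\theta\mu)\le e^{-M}$ for a single noise $N$. As $e^{1/(2M)}\le\theta$, it is enough to show that the logarithm of the density of $G\cup N$ with respect to $\mu$, evaluated at $G\cup N$, exceeds $1/(2M)$ with probability at most $e^{-M}$.

Let $\chi_e(\zeta)=1$ if $e\in\zeta$, and $\chi_e(\zeta)=-1$ otherwise. If $N$ contains each edge $e$ independently with probability $p_e$, then the density is
$$\prod_e(1+p_e\chi_e)\le\exp\Big(\sum_ep_e\chi_e\Big).$$
For the kinds (a) and (b) we have $\sum_ep_e^2\le M^{-6}$, and this sum is also the expectation of $\sum_ep_e\chi_e(G\cup N)$. The assertion follows from Hoeffding's inequality.

For the kind (c), let $X$ be the set of centers and put $\Lambda_v=\prod_{u\ne v}(1+\sigma\chi_{uv})$. Given $X$, the edges of $N$ are independent, with $p_e=1-(1-\sigma)^{|X\cap e|}$. Also, $1+p_e\chi_e\le(1+\sigma\chi_e)^{|X\cap e|}$. The density is therefore at most
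$$E_X\prod_{v\in X}\Lambda_v\le\exp\Big(\sigma\sum_{v\in V}(\Lambda_v-1)\Big).$$

Put $\psi=\sigma\sum_{v\in V}(\min\{\Lambda_v,2\}-1)$. Changing one edge changes $\psi$ by at most $8\sigma^2$, and $E\psi(G)\le0$. By the bounded differences inequality [16],
$$\Pr[\psi(G)>1/(4M)]\le\exp(-M^{10}/256).$$
By the standard estimates for binomial distributions, the following also hold with probability at least $1-e^{-2M}$.

* $\sum_u\chi_{uv}(G)\le M\sqrt n$ for all $v$.
* $N$ has at most $\sqrt n$ centers, each with a star of at most $\sqrt n$ edges.

In this case $N$ has at most $n$ edges and maximum degree at most $2\sqrt n$. Hence $\log\Lambda_v(G\cup N)\le\sigma(M+4)\sqrt n<\log2$ for all $v$. If moreover $\psi(G)\le1/(4M)$, then the logarithm of the density is at most
$$\psi(G\cup N)\le\frac1{4M}+8\sigma^2n\le\frac1{2M}.\qquad\Box$$

## 3 Concluding remarks

By monotonicity, Theorem 1.1 remains true if $K_Q$ is replaced by any graph, fixed or random, placed on the vertices of $Q$. It therefore applies to hidden bicliques and hidden dense subgraphs on the same number of vertices.

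Our bound is tight up to the constant in the exponent for $3\log_2n\le k\le n^{1/2-\epsilon}$, but there is a gap closer to $\sqrt n$. Let $n^{1/3}\le k\le\sqrt n/(\log n)^{130}$ and $t=\lceil3\log_2L\rceil$. One can detect the clique by asking whether some $t$ vertices have at least $n2^{-t}+k/2$ common neighbors. This is a monotone version of the enumeration used in [2], and it has size $n^{O(\log L)}$. It would be interesting to decide whether this size is necessary. The main obstacle in our proof is the factor $2^r$ in (4), which limits the certificates to $O(\log L)$ vertices. In particular, we do not rule out monotone circuits of polynomial size for every $k=o(\sqrt n)$.

The proof uses monotonicity in an essential way, and it gives no lower bound for general circuits. It does show that a polynomial size circuit for the hidden clique problem with $k\le n^{1/2-\epsilon}$, if one exists, must contain $\Omega(\log n)$ negations.
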